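# How Small Can the Secant Shift Be? Sharp Bounds for Subspace Minimization Projection Methods for Monotone Equations with Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** The subspace minimization conjugate gradient (SMCG) projection method of Song and Liu has two safeguards: a shift $r$ in the secant vector and a restart threshold $\xi_1$. We determine how far the shift can be reduced, for shifts in $[0,1/4]$ and $\xi_1\in(0,1]$. On solvable Lipschitz monotone problems, with the accuracy and suitable bounds on the data fixed, the worst-case number of iterations is $\Theta(r^{-2}(r+\xi_1)^{-2})$. A nonincreasing sequence of shifts $r_k$ gives convergence on all solvable locally Lipschitz monotone problems if and only if $\sum r_k^2=\infty$. Both lower bounds come from affine equations, in dimensions three and four. They hold for every positive definite subspace model that satisfies the shifted secant equation and for every stepsize that passes the method's line search test. The shift can be omitted for affine equations over polyhedra, and we show by examples that neither "affine" nor "polyhedra" can be dropped.

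**Keywords:** nonlinear monotone equations; subspace minimization conjugate gradient method; convex constraints; shifted secant equation; lower bounds

**MSC:** 65H10; 65K05; 90C60

## 1. Introduction

This paper concerns the problem

$$F(x)=0,\qquad x\in\Omega, \tag{1}$$

for a closed convex set $\Omega\subset\mathbb R^n$ and a continuous mapping $F:\mathbb R^n\to\mathbb R^n$ that is monotone:

$$\langle F(x)-F(x'),x-x'\rangle\ge0\qquad\text{for all }x,x'\in\mathbb R^n. \tag{2}$$

The solution set $\Omega^*$ is assumed to be nonempty.

Many derivative-free methods for (1) use the hyperplane projection of Solodov and Svaiter [1]. Zhang and Zhou [2] combined it with a spectral direction computed from the shifted secant vector $F(x_k)-F(x_{k-1})+r(x_k-x_{k-1})$. Li and Fukushima [3] had used such a shift in the BFGS method, and a fixed positive shift is still used in recent methods, such as that of Hamiss et al. [4]. Li and Li [5] introduced the line search considered below. General frameworks obtain convergence by safeguarding the direction itself. Gonçalves and Menezes [6] took this approach, and Kimiaei et al. [7] proved an $O(\varepsilon^{-2})$ complexity bound for unconstrained subspace methods with enforced angle and scaling conditions.

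SMCG directions, due to Yuan and Stoer [8], minimize a quadratic model over a plane. Song and Liu [9] applied them to (1), with a model of Dai and Kou [10]. They proved global convergence for every continuous monotone $F$, using a fixed shift $r>0$ and a restart threshold $\xi_1>0$. The shift makes the model inexact even for symmetric linear equations, so one would like to make it small, let it tend to zero, or remove it. For Lipschitz $F$, the direction estimates in [9] lead to an $O((r\xi_1)^{-4})$ iteration bound, and to convergence with variable shifts when $\sum r_k^4=\infty$ (Remark 1). We know of no earlier lower bound in terms of the shift.

We prove the following for $0\le r_k\le1/4$ and $0<\xi_1\le1$. This range contains the values $r=0.1$ and $\xi_1=10^{-7}$ used in [9].

1. With a constant positive shift, a fixed accuracy is reached on Lipschitz problems in $O(r^{-2}(r+\xi_1)^{-2})$ iterations. This order is attained by a skew-symmetric affine equation over a simplex in $\mathbb R^3$, from an infeasible initial point, as [9] permits (Theorems 1 and 3).
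2. A nonincreasing sequence of shifts gives convergence on all locally Lipschitz problems exactly when $\sum r_k^2=\infty$. Otherwise the method converges to a non-solution of an affine problem in $\mathbb R^4$, from a feasible initial point (Theorem 4 and Corollary 2).
3. No shift is needed if every solution of the associated variational inequality solves (1), or if $F$ is affine and $\Omega$ is polyhedral (Theorem 2). Without a shift, the method can fail for a $C^1$ mapping over $\mathbb R^3_+$ (Theorem 5).

Song and Liu propose other approximate models as a subject for further work. The lower bounds in items 1 and 2 hold for all positive definite quadratic models built on their subspace and secant pair, so changing the model within that class cannot improve either result.

Section 2 describes the method and its basic properties. Section 3 contains the convergence analysis, Section 4 gives the worst-case examples, and Section 5 concludes.

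## 2. The SMCG Projection Method with Variable Shifts

### 2.1. The Search Direction and the Algorithm

Write $F_k=F(x_k)$. At iteration $k\ge1$, let

$$s=s_{k-1}=x_k-x_{k-1},\qquad y=y_{k-1}=F_k-F_{k-1}+r_ks_{k-1}.$$

Throughout, $r_k\in[0,1/4]$ and $\xi_1\in(0,1]$. By (2),

$$s^Ty\ge r_k\|s\|^2,\qquad \|y\|\ge\|F_k-F_{k-1}\|. \tag{3}$$

The SMCG direction is $\bar d_k=\mu F_k+\nu s$, where

$$Q_k\binom{\mu}{\nu}=-\binom{\|F_k\|^2}{F_k^Ts},\qquad Q_k=\begin{pmatrix}\rho_k&F_k^Ty\\F_k^Ty&s^Ty\end{pmatrix}. \tag{4}$$

The secant equation fixes every entry of the model matrix $Q_k$ except $\rho_k$. With $\Delta_k=\det Q_k$,

$$\bar d_k=\frac{(F_k^Ty\,F_k^Ts-s^Ty\|F_k\|^2)F_k+(F_k^Ty\|F_k\|^2-\rho_kF_k^Ts)s}{\Delta_k}. \tag{5}$$

The choice made in [9,10] is

$$\rho_k=\frac{3\|F_k\|^2\|y\|^2}{2s^Ty}, \tag{6}$$

and the restart rule is

$$d_k=\begin{cases}\bar d_k,&\text{if }k\ge1,\ y\ne0\text{ and }s^Ty\ge\xi_1\|y\|^2,\\-F_k,&\text{otherwise.}\end{cases} \tag{7}$$

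**Algorithm 1.**

*Step 0.* Choose $x_0\in\mathbb R^n$, $\sigma,\xi,\rho\in(0,1)$ and $\kappa\in(0,2)$. Put $k=0$.

*Step 1.* Stop if $F_k=0$. Otherwise compute $d_k$ from (5)–(7).

*Step 2.* Take the largest $\alpha_k\in\{\xi\rho^i:i=0,1,\dots\}$ for which $z_k=x_k+\alpha_kd_k$ satisfies

$$-\langle F(z_k),d_k\rangle\ge\sigma\alpha_k\|F(z_k)\|\|d_k\|^2. \tag{8}$$

*Step 3.* Stop if $z_k\in\Omega^*$. Otherwise put

$$g_k=\frac{F(z_k)}{\|F(z_k)\|},\qquad t_k=\langle g_k,x_k-z_k\rangle,\qquad x_{k+1}=P_\Omega[x_k-\kappa t_kg_k],$$

increase $k$ by one, and return to Step 1.

To keep Step 3 defined, a trial point outside $\Omega$ at which $F$ vanishes is rejected. For $r_k\equiv r>0$ this is the algorithm of [9] with zero tolerance. "Convergence to a solution" includes finite termination.

Two of our lower bounds cover more general iterations.

**Definition 1.** An *SMCG run* is a sequence generated as in Algorithm 1, except that each iteration may use any $\rho_k$ with $\Delta_k>0$, any $\alpha_k>0$ satisfying (8), and any $\kappa\in(0,2)$. These choices may use full knowledge of $F$ and $\Omega$.

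### 2.2. Some Properties of the Direction and the Step

Put

$$D_k=-F_k^Td_k,\qquad c_k=\frac{D_k}{\|F_k\|\|d_k\|},\qquad \ell_k=\|z_k-x_k\|.$$

When $F(z_k)\neq0$, condition (8) says that $t_k\ge\sigma\ell_k^2$. The first inequality of the next lemma is from [9]. The angle estimate is stronger than the one obtained there.

**Lemma 1.** *If Algorithm 1 takes the first alternative in (7), then*

$$D_k\ge\frac{2s^Ty}{3\|y\|^2}\|F_k\|^2,\qquad c_k^2\ge\max\left\{\frac{(s^Ty)^2}{18\|s\|^2\|y\|^2},\ \frac{(F_k^Ts)^2}{12\|F_k\|^2\|s\|^2}\right\}. \tag{9}$$

**Proof.** By (6), $(F_k^Ty)^2\le\frac23\rho_ks^Ty$, so $Q_k$ is positive definite. Let $f=(\|F_k\|^2,F_k^Ts)^T$. Then $D_k=f^TQ_k^{-1}f$, and the Cauchy–Schwarz inequality gives

$$D_k\ge\frac{\|F_k\|^4}{\rho_k},\qquad D_k\ge\frac{(F_k^Ts)^2}{s^Ty}. \tag{10}$$

Also $D_k=(\mu,\nu)Q_k(\mu,\nu)^T$. Since $1-\sqrt{2/3}>1/6$ and $\rho_k\ge\|F_k\|^2s^Ty/\|s\|^2$,

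$$D_k\ge\frac{\rho_k\mu^2+s^Ty\,\nu^2}{6}\ge\frac{s^Ty}{6\|s\|^2}\left(\|\mu F_k\|^2+\|\nu s\|^2\right)\ge\frac{s^Ty}{12\|s\|^2}\|d_k\|^2.$$

Hence $c_k^2\ge D_k\,s^Ty/(12\|s\|^2\|F_k\|^2)$, and (10) gives (9). □

**Lemma 2.** *In Algorithm 1, let $0<\delta\le c_k/(3\sigma)$ be such that $\|F(x)-F_k\|\le c_k\|F_k\|/2$ whenever $\|x-x_k\|\le\delta$. Then Step 2 terminates and, unless the algorithm stops,*

$$t_k\ge\min\left\{\sigma\rho^2\delta^2,\ \frac{\xi D_k}{3\|F_k\|}\right\}.$$

**Proof.** A trial point $z$ at distance $\ell\le\delta$ from $x_k$ satisfies $0<\|F(z)\|\le\frac32\|F_k\|$ and $\langle F(z),x_k-z\rangle\ge\frac12\ell c_k\|F_k\|$. Therefore

$$\frac{\langle F(z),x_k-z\rangle}{\|F(z)\|}\ge\frac{\ell c_k}{3}\ge\sigma\ell^2,$$

and $z$ passes (8). If $\xi\|d_k\|\le\delta$, the first trial is accepted and $t_k\ge\xi\|d_k\|c_k/3$. Otherwise $\ell_k\ge\rho\delta$, so $t_k\ge\sigma\rho^2\delta^2$. □

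The next estimate is standard [1,9].

**Lemma 3.** *For every $x^*\in\Omega^*$,*

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\kappa(2-\kappa)t_k^2. \tag{11}$$

*In particular, $s_k\ne0$. If $\liminf\|F_k\|=0$, then $\{x_k\}$ converges to a solution.*

**Proof.** Monotonicity gives $\langle g_k,x_k-x^*\rangle\ge t_k$, and (11) follows because $P_\Omega$ is nonexpansive. If $\liminf\|F_k\|=0$, the bounded sequence $\{x_k\}$ has a cluster point in $\Omega^*$. Apply (11) to that point. □

The last lemma gives bounds in the opposite direction that do not involve $\rho_k$. It uses the second row of (4), namely $y^T\bar d_k=-F_k^Ts$, which is a case of the conjugacy condition of Dai and Liao [11].

**Lemma 4.** *Every SMCG run has the following properties.*

*(i) If $s^Ty>0$ and $F_k^Ts\le0<F_k^Ty$, then $\bar d_k$ is a positive multiple of $s-\eta F_k$ for some $0<\eta\le s^Ty/F_k^Ty$.*

*(ii) If $F(z_k)\ne0$, then $t_k\le\ell_k\le1/\sigma$. If $\|F(z_k)\|\ge\|F_k\|/2$, then $\ell_k\le2c_k/\sigma$ and $t_k\le4c_k^2/\sigma$.*

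**Proof.** (i) Formula (5) gives $\mu<0$. By (4), $\nu s^Ty=-F_k^Ts+|\mu|F_k^Ty\ge|\mu|F_k^Ty>0$. Take $\eta=|\mu|/\nu$.

(ii) We have $\sigma\ell_k^2\le t_k\le\ell_k$. Under the second hypothesis, (2) also gives $t_k\le\langle F_k,x_k-z_k\rangle/\|F(z_k)\|\le2c_k\ell_k$. □

## 3. Convergence Analysis

### 3.1. Iteration Bound and Vanishing Shifts

**Theorem 1.** *Let $x^*\in\Omega^*$ and $\|x_0-x^*\|\le R_0$. Suppose that $F$ is $L$-Lipschitz on the ball of radius $R_0+1$ about $x^*$. If Algorithm 1 completes iterations $1,\dots,N$ with $\|F_k\|\ge\varepsilon>0$, then*

$$\sum_{k=1}^N r_k^2(r_k+\xi_1)^2\le C, \tag{12}$$

*where $C$ depends only on $L,R_0,\varepsilon,\sigma,\xi,\rho,\kappa$. Consequently, if $F$ is locally Lipschitz and $\sum r_k^2=\infty$, Algorithm 1 converges to a solution.*

**Proof.** By (11), all iterates lie within distance $R_0$ of $x^*$. Put $\tau_k=r_k(r_k+\xi_1)\le1$. At an iteration without restart, (3), (7) and $\|y\|\le(L+1)\|s\|$ give

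$$\frac{s^Ty}{\|s\|^2}\ge r_k,\qquad\frac{s^Ty}{\|y\|^2}\ge\max\left\{\xi_1,\frac{r_k}{(L+1)^2}\right\}\ge\frac{r_k+\xi_1}{2(L+1)^2}.$$

By Lemma 1,

$$c_k^2\ge\frac{\tau_k}{36(L+1)^2},\qquad\frac{D_k}{\|F_k\|^2}\ge\frac{\tau_k}{3(L+1)^2}.$$

These inequalities also hold at a restart, where both left sides equal one.

Apply Lemma 2 with $\delta=c_k\delta_0$, where $\delta_0=\min\{1,1/(3\sigma),\varepsilon/(2L)\}$. This gives

$$t_k\ge a\tau_k,\qquad a=\frac{1}{(L+1)^2}\min\left\{\frac{\sigma\rho^2\delta_0^2}{36},\frac{\xi\varepsilon}{9}\right\}.$$

Summing (11) proves (12) with $C=R_0^2/(\kappa(2-\kappa)a^2)$.

If $\sum r_k^2=\infty$ and the algorithm does not stop, (12) forces $\inf_k\|F_k\|=0$. No $F_k$ vanishes, so $\liminf\|F_k\|=0$ and Lemma 3 applies. □

**Remark 1.** Lemmas 1 and 4 of [9] give $D_k\ge\frac23\xi_1\|F_k\|^2$ and $\|d_k\|\le9\|F_k\|/r$, hence $c_k\ge2r\xi_1/27$. With these estimates, the same argument bounds only $\sum(r_k\xi_1)^4$.

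### 3.2. Convergence Without a Shift

A point $\bar x\in\Omega$ solves the variational inequality associated with (1) if

$$\langle F(\bar x),x-\bar x\rangle\ge0\qquad\text{for all }x\in\Omega. \tag{13}$$

We use Hoffman's bound [12]: for matrices $A$ and $B$ there is a constant $H$ such that, for all $a,b$ for which $S=\{x:Ax=a,\ Bx\le b\}$ is nonempty,

$$\operatorname{dist}(x,S)\le H\big(\|Ax-a\|+\|(Bx-b)_+\|\big)\qquad\text{for all }x.$$

**Theorem 2.** *Let $F$ be continuous and monotone. For any shifts in $[0,1/4]$, including $r_k\equiv0$, Algorithm 1 converges to a solution in each of the following cases:*

*(i) every solution of (13) is a zero of $F$;*

*(ii) $F$ is affine and $\Omega$ is polyhedral.*

**Proof.** Suppose that it does not. By Lemma 3, $\inf\|F_k\|>0$, the iterates are bounded, and $t_k\to0$. Hence $\ell_k\to0$ and $s_k\to0$.

We have $D_k\ge\frac23\xi_1\|F_k\|^2$ for all $k$. If $c_k$ were bounded away from zero on a subsequence, uniform continuity of $F$ on bounded sets would allow a fixed $\delta$ in Lemma 2, contradicting $t_k\to0$. Thus $c_k\to0$, and there are only finitely many restarts. From (9), (7) and (3),

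$$\frac{F_{k+1}^Ts_k}{\|s_k\|}\to0,\qquad\frac{\|F_{k+1}-F_k\|}{\|s_k\|}\to0. \tag{14}$$

The projection in Step 3 satisfies

$$\langle\kappa t_kg_k+s_k,\,x-x_{k+1}\rangle\ge0\qquad\text{for all }x\in\Omega. \tag{15}$$

(i) For $k\ge1$, take $x=x_k$ in (15). This gives $\|s_k\|/(\kappa t_k)\le|g_k^Ts_k|/\|s_k\|$. The right side tends to zero by (14), since $F(z_k)-F_{k+1}\to0$. Divide (15) by $\kappa t_k$ and pass to a cluster point $\bar x$. Then $\bar x$ solves (13) and $F(\bar x)\ne0$, a contradiction.

(ii) Write $F(x)=A(x-x^*)$. If $Av=0$, monotonicity gives $\langle Aw,w+\theta v\rangle\ge0$ for all $w$ and all real $\theta$. Hence the range of $A$ is orthogonal to its kernel.

Let $S=\{x\in\Omega:Ax=Ax_{k+1}\}$. For $x\in S$, the term containing $g_k$ in (15) vanishes, so $x_{k+1}=P_S[x_k]$. For $k\ge1$ we have $x_k\in\Omega$, and Hoffman's bound gives $\|s_k\|\le H\|F_{k+1}-F_k\|$ with $H$ independent of $k$. This contradicts (14). □

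**Remark 2.** If $\bar x$ solves (13) and $x^*\in\Omega^*$, then $\langle F(\bar x),x^*-\bar x\rangle=0$ by (2). When $F(\bar x)\ne0$, the segment $[\bar x,x^*]$ therefore lies in a supporting hyperplane of $\Omega$. So (i) holds if $F$ is strictly monotone, if some solution is interior to $\Omega$, or if the boundary of $\Omega$ contains no segment.

## 4. Worst-Case Examples

In each example, $F_k$ is close to a normal direction of $\Omega$, and the projection turns the step into a direction along which $F$ changes slowly. The model then produces a search direction almost orthogonal to $F_k$, for which (8) allows only a very short step.

We use the following rescaling. Replace $(F,\Omega,x_0)$ by $(RF(\cdot/R),R\Omega,Rx_0)$, where $R>0$. The iterates for the new problem with parameter $\sigma$ are $R$ times the iterates for the old problem with parameter $R\sigma$, all other parameters being unchanged. It therefore suffices to analyze each example for one convenient value $\sigma>0$, which may exceed one.

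### 4.1. A Constant Shift

**Problem 1.** Given $r\in(0,1/4]$ and $\xi_1\in(0,1]$, put

$$\beta=\frac18\sqrt{\frac r{r+\xi_1}},\qquad\gamma=\frac{r(r+\xi_1)}{100},\qquad A=\begin{pmatrix}0&-\gamma&\beta\\\gamma&0&1\\-\beta&-1&0\end{pmatrix}.$$

With $R=10^6/\sigma$, let

$$F(x)=A(x-Re_2),\qquad\Omega=\{(u,w,h)\in\mathbb R^3_+:u+w+h\le2R\},\qquad x_0=3Re_1.$$

The parameters satisfy

$$\beta\le\tfrac18,\qquad\gamma\le\beta^2,\qquad\xi_1\beta^2\le r/64,\qquad r/\beta=80\sqrt\gamma. \tag{16}$$

The matrix $A$ is skew-symmetric, $\|A\|\le2$, and its kernel is spanned by $(1,-\beta,-\gamma)$. Hence $F$ is monotone and $\Omega^*=\{Re_2\}$.

**Theorem 3.** *Every SMCG run on Problem 1 with $r_k\equiv r$ satisfies*

$$\|F_k\|\ge\frac R2\ge\frac{\|F_0\|}2\qquad\text{for all }k\le\frac{10^4}{r^2(r+\xi_1)^2}.$$

**Proof.** Rescale so that $R=1$ and $\sigma=10^6$. Then

$$F(u,w,h)=\big(\gamma(1-w)+\beta h,\ \gamma u+h,\ 1-w-\beta u\big). \tag{17}$$

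For $1\le u\le3$, the vector $F(ue_1)=(\gamma,\gamma u,1-\beta u)$ has norm at most one and third component at least $5/8$.

*The first iteration.* The point $z_0$ has negative third component, so $z_0\notin\Omega$. By Lemma 4(ii), $x_0-\kappa t_0g_0$ is within $2\cdot10^{-6}$ of $3e_1$. The normal cone of $\Omega$ at $2e_1$ is $\{v:v_1\ge\max(0,v_2,v_3)\}$. Hence $x_1=2e_1$ and $s_0=-e_1$.

*The direction.* Suppose that $k\ge1$, that $x_k=ue_1$ with $1\le u\le2$, and that $s$ is a negative multiple of $e_1$. Then $y=\|s\|(-r,-\gamma,\beta)$ and $s^Ty=r\|s\|^2$. By (16),

$$\xi_1(r^2+\gamma^2+\beta^2)\le r/4+r/32<r,$$

so there is no restart. Moreover,

$$F_k^Ts<0,\qquad\frac{F_k^Ty}{\|s\|}=\beta(1-\beta u)-r\gamma-\gamma^2u\ge\frac\beta2.$$

Lemma 4(i) gives

$$z_k=x_k-a(e_1+\eta F_k),\qquad a>0,\qquad0<\eta\le2r/\beta=160\sqrt\gamma.$$

*The step.* Again $z_k\notin\Omega$. We have $a\le\ell_k\le10^{-6}$, so the third component of $F(z_k)$ is at least $1/2$. By (8) and skew-symmetry,

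$$\tfrac12\sigma a^2\le\langle F(z_k),x_k-z_k\rangle=a(\gamma+\eta\|F_k\|^2)\le161a\sqrt\gamma.$$

Thus $a\le322\cdot10^{-6}\sqrt\gamma$ and $161a\sqrt\gamma\le\gamma/16$. It follows that the third component of $z_k$ lies in $[-\gamma/16,0)$, and that

$$\frac{\kappa t_k}{\|F(z_k)\|}=\frac{\kappa\langle F(z_k),x_k-z_k\rangle}{\|F(z_k)\|^2}\le\frac\gamma2.$$

By (17), all components of $F(z_k)$ are positive and the first is at most $2\gamma$. Therefore $x_k-\kappa t_kg_k$ has negative second and third components, and its first component $u'$ satisfies $0<u-u'\le\gamma^2$. Its projection onto $\Omega$ is $u'e_1$.

By induction, $x_k$ lies on the segment $[e_1,2e_1]$ for $1\le k\le\gamma^{-2}$. This proves the theorem. □

Theorems 1 and 3 together give the exact order.

**Corollary 1.** *Fix $\sigma,\xi,\rho,\kappa$ and numbers $L\ge2$, $R_0\ge4\cdot10^6/\sigma$ and $\varepsilon\in(0,1]$. Consider all $L$-Lipschitz monotone problems with $\operatorname{dist}(x_0,\Omega^*)\le R_0$. The worst-case number of iterations that Algorithm 1 with constant shift $r$ needs to reach a residual below $\varepsilon$ is*

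$$\Theta\big(r^{-2}(r+\xi_1)^{-2}\big),$$

*uniformly in $r\in(0,1/4]$ and $\xi_1\in(0,1]$.*

The order is $r^{-4}$ when $\xi_1\le r$ and $(r\xi_1)^{-2}$ when $r\le\xi_1$. The constants have not been optimized, and no sharpness in $\varepsilon$ is claimed.

### 4.2. Square-Summable Shifts

We now replace the edge of the simplex by a curve that flattens at a rate matched to the shifts. A fourth coordinate prevents restarts, however small the shifts are.

Let $\{\bar r_k\}_{k\ge1}\subset[0,1/4]$ be nonincreasing, and let $S\ge1$ satisfy $\sum\bar r_k^2\le S<\infty$. Define

$$b_0=10^{-3},\qquad b_k=\max\left\{\frac{b_{k-1}}2,\ 10^{-3}\Big(\frac{\bar r_k^2}S\Big)^{1/4}\right\},\qquad U_k=\sum_{j\ge k}b_j^4.$$

The sequence $\{b_k\}$ is positive and nonincreasing. Summing $b_k^4\le b_{k-1}^4/16+10^{-12}\bar r_k^2/S$ gives $U_0\le3\cdot10^{-12}$. Also,

$$\bar r_k\le10^6\sqrt S\,b_k^2. \tag{18}$$

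Let $b:[0,U_0]\to[0,b_0]$ be the continuous nondecreasing function with $b(0)=0$ and $b(U_k)=b_k$ that is affine between consecutive points $U_k$. It has the following property:

$$u\in[U_k,U_0],\quad0\le u-u'\le\frac{b(u)^4}{16}\quad\Longrightarrow\quad u'\ge U_{k+1},\quad b(u')\ge\frac{b(u)}4. \tag{19}$$

To see this, choose $j\le k$ with $U_{j+1}<u\le U_j$. Then $u-u'\le b_{j+1}^4$, so $u'\ge U_{j+2}$ and $b(u')\ge b_{j+2}\ge b(u)/4$. This proves (19) when $j<k$. When $j=k$, we have $u=U_k$, and so $u'\ge U_{k+1}$ as well.

**Problem 2.** For $0\le u\le U_0$, put

$$\varphi(u)=\int_0^ub,\qquad\chi(u)=\int_0^ub^2,\qquad q(u)=(u,\varphi(u),\chi(u),\varphi(u)).$$

Let $x^*=(-1,1,0,0)$, $x_0=q(U_0)$ and

$$F=\tfrac16G,\qquad G(u,w,h,v)=(0,\ h,\ 1-w,\ v),\qquad\Omega=\operatorname{conv}\big(\{x^*\}\cup q([0,U_0])\big).$$

The affine mapping $G$ is $1$-Lipschitz. It is monotone because $\langle G(x)-G(x'),x-x'\rangle=(v-v')^2$. The only point of $\Omega$ with $w=1$ is $x^*$, so $\Omega^*=\{x^*\}$.

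**Theorem 4.** *After Problem 2 is rescaled by a factor depending only on $S$ and $\sigma$, every SMCG run with $0\le r_k\le\bar r_k$ converges to a point that is not a solution. Moreover, $\|F_k\|\ge\|F_0\|/2$ for all $k$.*

**Proof.** Put $M=10^8\sqrt S$. By rescaling, we may take $\sigma=10^3M^2$. We show by induction that

$$x_k=q(u_k),\qquad0<u_k-u_{k+1}\le b(u_k)^4/16. \tag{20}$$

This suffices, since $\{u_k\}$ then converges and $0.99\le\|G(q(u))\|\le1$ on $[0,U_0]$.

Assume that (20) holds for the steps leading to $x_k$. Write $u=u_k$, $\beta=b(u)$, $\varphi=\varphi(u)$, $\chi=\chi(u)$ and

$$G_k=G(x_k)=(0,\chi,1-\varphi,\varphi),\qquad0<\chi\le\varphi\le U_0\beta.$$

By (19), $u\ge U_k$, so $\beta\ge b_k$. If $k\ge1$, then also $b(u_{k-1})\le4\beta$.

*The direction.* We claim that $c_k\le M\beta$ and that the second component of $d_k$ is negative. Both claims are clear for $k=0$.

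For $k\ge1$, write $s=-\delta e$, where $\delta=u_{k-1}-u_k$ and

$$e=(1,m_1,m_2,m_1),\qquad\beta\le m_1\le4\beta,\qquad\beta^2\le m_2\le16\beta^2.$$

The vector $\bar y=F_k-F_{k-1}=\frac\delta6(0,-m_2,m_1,-m_1)$ satisfies $2\|\bar y\|^2\le\delta^2m_1^2/6=s^T\bar y$. Hence $s^Ty>0$ and

$$\|y\|^2\le2\|\bar y\|^2+2r_k^2\|s\|^2\le s^Ty.$$

So there is no restart. Furthermore,

$$0<G_k^Te=(\chi+\varphi)m_1+(1-\varphi)m_2\le17\beta^2,$$

$$G_k^Ty=\frac\delta6\left[(1-2\varphi)m_1-\chi m_2-6r_kG_k^Te\right]\ge\frac{\delta\beta}{12},\qquad s^Ty\le\delta^2(3\beta^2+2r_k).$$

By Lemma 4(i) and (18), $d_k$ is a positive multiple of $-(e+\eta G_k)$, where

$$0<\eta\le\frac{s^Ty}{\delta\,G_k^Ty}\le\big(36+24\cdot10^6\sqrt S\big)\beta.$$

The vector $e+\eta G_k$ has first component one and positive second component. Thus $c_k\le34\beta^2+\eta\le M\beta$, and both claims follow.

*The trial point.* The second component of $d_k$ is negative, so $z_k\ne x^*$ and the run does not stop. Lemma 4(ii) gives $\ell_k\le1/\sigma$, and hence $\|G(z_k)\|\ge1/2$. Its second part then gives $\ell_k\le\beta/500$ and $t_k\le\beta^2/250$.

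Put $g=G(z_k)$ and $\omega=\kappa t_k/\|g\|$. Then $x_{k+1}=P_\Omega[x_k-\omega g]$, the first component of $g$ is zero, and

$$\|g-e_3\|\le\beta/100,\qquad0<\omega\le\beta^2/60. \tag{21}$$

*A candidate for the projection.* Let $I=[u-\beta^4/16,\,u]$. For $u'\in I$ put $\beta'=b(u')$, so that $\beta/4\le\beta'\le\beta$ by (19). Since $\dot q(u')=(1,\beta',\beta'^2,\beta')$, (21) gives

$$0.9\beta'^2\le\langle g,\dot q(u')\rangle\le1.1\beta'^2. \tag{22}$$

We also have

$$u-u'\le\langle q(u)-q(u'),\dot q(u')\rangle\le1.01(u-u').$$

The continuous function $u'\mapsto\langle q(u')-q(u)+\omega g,\dot q(u')\rangle$ is therefore positive at the right endpoint of $I$ and negative at the left endpoint. Fix a zero $u'$ of it, and put

$$\delta'=u-u',\qquad x'=q(u'),\qquad V=x'-x_k+\omega g.$$

The same estimates give $\delta'\ge0.89\,\omega\beta'^2\ge\omega\beta^2/20$.

To prove $x_{k+1}=x'$, it remains to show that $\langle V,x-x'\rangle\ge0$ for $x$ on the curve and for $x=x^*$.

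*Points of the curve.* The derivative of $\theta\mapsto\langle V,q(\theta)\rangle$ is $P(b(\theta))$, where

$$P(\zeta)=-\delta'+(V_2+V_4)\zeta+V_3\zeta^2.$$

By (22), $\delta'\le1.1\,\omega\beta^2$, so $V_3\ge0.99\,\omega-\delta'\beta^2>0$. Thus $P$ is convex, with $P(0)<0=P(\beta')$. It is nonpositive on $[0,\beta']$ and nonnegative on $[\beta',\infty)$. Since $b$ is nondecreasing, $u'$ minimizes $\langle V,q(\cdot)\rangle$ over $[0,U_0]$.

*The point $x^*$.* All components of $x_k-x'$ are nonnegative. The first equals $\delta'$ and the second is at most $\beta\delta'$. Hence

$$\langle x_k-x',x'-x^*\rangle\ge(1-\beta)\delta'\ge\omega\beta^2/21.$$

On the other hand,

$$\langle g,x'-x^*\rangle=\langle g,x'-x_k\rangle+t_k\|g\|+\langle G(z_k),z_k-x^*\rangle.$$

The first term is negative by (22). The second is at most $\beta^2/125$. The third is the square of the fourth component of $g$, which is at most $10^{-4}\beta^2$ by (21). Therefore

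$$\langle V,x^*-x'\rangle\ge\omega\beta^2\left(\frac1{21}-\frac1{100}\right)>0.$$

So $x_{k+1}=q(u')$, which proves (20). □

**Corollary 2.** *Fix the other parameters of Algorithm 1, and let $\{r_k\}\subset[0,1/4]$ be nonincreasing. The following are equivalent:*

*(a) Algorithm 1 converges to a solution of every solvable locally Lipschitz monotone problem (1), from every initial point.*

*(b) It does so for every solvable affine monotone problem over a compact convex subset of $\mathbb R^4$, from every feasible initial point.*

*(c) $\sum r_k^2=\infty$.*

**Proof.** Clearly (a) implies (b). Theorem 4 shows that (b) implies (c), and Theorem 1 shows that (c) implies (a). □

For example, the shifts $r_k=k^{-\theta}/4$ with $\theta\ge0$ guarantee convergence exactly when $\theta\le1/2$.

**Remark 3.** Apply Theorem 4 with $S=1$, $\bar r_k=r$ for $k\le r^{-2}$, and $\bar r_k=0$ afterwards. The scale of the problem is then independent of $r$. So for fixed $\xi_1$, the order $r^{-2}$ is also attained from feasible initial points.

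### 4.3. No Shift on the Nonnegative Orthant

Theorem 4 with $\bar r_k\equiv0$ shows that $\Omega$ cannot be an arbitrary convex set in Theorem 2(ii). The last example shows that $F$ cannot be an arbitrary $C^1$ monotone mapping.

**Problem 3.** Let $\Omega=\{(u,w,h):u\ge-1,\ w\ge0,\ h\ge0\}$, a translate of $\mathbb R^3_+$. With $p=\max\{u+w,0\}$, define

$$G(u,w,h)=\big(p^2,\ p^2+h,\ 1-w+h+p^{3/2}\big).$$

For a small $u_0>0$, let $F=\phi G$ with $\phi=u_0^3$, and let $x_0=u_0e_1$.

The mapping $G$ is $C^1$. It is monotone because, for all $a\in\mathbb R^3$,

$$a^TG'(x)a=2p(a_1+a_2)^2+\tfrac32\sqrt p\,(a_1+a_2)a_3+a_3^2\ge0.$$

Its only zero in $\Omega$ is $(-1,1,0)$.

**Theorem 5.** *Let $r_k\equiv0$ and fix the other parameters. For all sufficiently small $u_0$, Algorithm 1 applied to a suitable rescaling of Problem 3 converges to a point that is not a solution.*

**Proof.** By rescaling, take $\sigma=\rho/4$. Put $K=32(16/\rho)^3$. We show by induction that

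$$x_k=u_ke_1,\qquad0<u_k-u_{k+1}\le Ku_k^2. \tag{23}$$

When $Ku_0<1$, this makes $\{u_k\}$ positive and decreasing. Since $\|F(ue_1)\|\ge\phi$ for $u\ge0$, the theorem follows.

Below, $o(1)$ denotes a quantity that tends to zero with $u_0$, uniformly in $k$. The symbol $\simeq$ denotes equality up to a factor $1+o(1)$, componentwise for vectors.

*The first iteration.* We have $\ell_0\le\|F_0\|\le2u_0^3$, so $G(z_0)\simeq(u_0^2,u_0^2,1)$. The projection resets the last two coordinates to zero, and $0<u_0-u_1\le4u_0^3$.

*The direction.* Let $k\ge1$, $u=u_k$ and $s=-\delta e_1$. The induction hypothesis gives $u_{k-1}\simeq u$, so

$$F_k\simeq\phi(u^2,u^2,1),\qquad y\simeq-\phi\delta\big(2u,2u,\tfrac32\sqrt u\big).$$

Hence

$$s^Ty\simeq2\phi\delta^2u,\qquad\|y\|^2\simeq\tfrac94\phi^2\delta^2u,\qquad F_k^Ty\simeq-\tfrac32\phi^2\delta\sqrt u,\qquad F_k^Ts=-\phi\delta u^2.$$

Since $\phi$ is small, there is no restart. From (6), $\rho_k\simeq\frac{27}{16}\phi^3$ and $\Delta_k\simeq\frac98\phi^4\delta^2u$. Formula (5) gives

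$$d_k\simeq\big(\tfrac43u^{-1/2},\ -\tfrac{16}9u^2,\ -\tfrac{16}9\big). \tag{24}$$

*The line search.* Let $z=x_k+\alpha d_k$ with $0<\alpha\le1$. The third component of $G(z)$ is at least $1-2\alpha+(\alpha u^{-1/2})^{3/2}$. This is at least $1/2$ when $\alpha\le1/4$, and also when $\alpha>1/4$ because $u$ is small. By monotonicity and (24),

$$-\langle G(z),d_k\rangle\le-\langle G(x_k),d_k\rangle\le2,\qquad\|d_k\|^2\ge1/u.$$

So (8) forces $\alpha_k\le4u/\sigma=16u/\rho$.

For $\alpha=\eta u$ with $2\le\eta\le16/\rho$, (24) gives, uniformly in $\eta$,

$$G(z)=\Big(\tfrac{16}9u\big(\eta^2+o(1)\big),\ \tfrac{16}9u\big(\eta^2-\eta+o(1)\big),\ 1+o(1)\Big). \tag{25}$$

Condition (8) then reads $1+o(1)\ge\sigma\eta$, which holds for $2\le\eta\le2/\rho$. For small $u_0$, the interval $[2u,2u/\rho]$ contains a point $\xi\rho^i$. Therefore $\alpha_k=\eta u$ for some $\eta\in[2,16/\rho]$.

*The projection.* By (25), all components of $G(z_k)$ are positive and the first is at most $2\eta^2u$. The step in Step 3 is $-\omega G(z_k)$, where

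$$0<\omega=\frac{-\kappa\alpha_k\langle G(z_k),d_k\rangle}{\|G(z_k)\|^2}\le16\eta u.$$

The projection again resets the last two coordinates to zero, and $0<u_k-u_{k+1}\le32\eta^3u^2\le Ku^2$. This proves (23). □

## 5. Conclusions

For shifts in $[0,1/4]$ and $\xi_1\in(0,1]$, the worst-case cost of the SMCG projection method on Lipschitz monotone problems has exact order $r^{-2}(r+\xi_1)^{-2}$ at fixed accuracy. Nonincreasing shifts preserve convergence on this class exactly when their squares are not summable. Neither result can be improved by another positive definite quadratic model for the same subspace and secant pair, or by other stepsizes satisfying (8).

The failures of convergence are caused by the constraints, since Theorem 2 shows that no shift is needed when $\Omega=\mathbb R^n$. Our examples use both the test (8) and a secant pair formed after the projection, so they do not cover methods that change either one. The mapping in Problem 3 is $C^1$ but not $C^2$. We do not know whether the shift can be omitted for all $C^2$ monotone mappings over polyhedra.
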